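\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sh}{\mathrm{SS}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A Square-Root Law for Transfer in Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks on how few voting games the transfer axiom can be imposed if, together with efficiency, equal treatment, and the null player property, it is to characterize the Shapley-Shubik index.
For $n$ players, we show that the least size of such a class is the square root of the number of voting games, up to a factor $\exp(O(n^{3/2}))$.
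The same estimate holds when self-duality is added.
Thus, self-duality reduces this doubly exponential quantity by at most a factor $\exp(O(n^{3/2}))$.
\end{abstract}

\section{Introduction}
Suppose that the members of a committee declare their support for a proposal in random order. The index of Shapley and Shubik (1954) assigns to each member the probability of being the one who carries the proposal. The standard foundation of this index is due to Dubey (1975). Its key axiom is \textit{transfer}, under which replacing two voting games by their join and meet leaves each player's total power unchanged.

Einy and Haimanko (2011) dispensed with efficiency in this characterization, but kept transfer on the whole domain. Abe (2026) asked how much of transfer is needed. He showed that transfer among games without a veto player suffices if one adds \textit{self-duality}, which gives a game and its dual the same evaluation. However, almost every voting game with many players has no veto player. This leaves open how small the class can be, and how much self-duality helps to shrink it.

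We answer both questions up to a small error term. Let $\V_N$ be the set of voting games with $n$ players, so that $\ln|\V_N|$ has order $2^n/\sqrt n$. Our main result is that a smallest sufficient class $\cA$ satisfies
\[
\ln|\cA|=\tfrac12\ln|\V_N|+O(n^{3/2}),
\]
whether or not self-duality is imposed. Here transfer is required for all pairs of members of $\cA$, and $\cA$ need not be closed under joins or meets.

The lower bound is a short counting argument. The main work is the matching construction, which is probabilistic. It produces a small class whose pairwise joins include every voting game other than the unanimity games. For unions of subsets of a finite set, the corresponding problem was posed by Erd\H{o}s (see Ellis and Sudakov, 2011), and halving the ground set is optimal up to a constant factor. For voting games, the natural way of halving the coalitions misses the optimum by a doubly exponential factor.

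The construction adapts three known ideas. The first is the second-moment covering argument of El Gamal and van der Meulen (1981). The second is the container method of Sapozhenko (1989), as presented by Galvin (2019) and developed for antichains by Jenssen et al.\ (2024). The third is a parity device like the one that relates random even subgraphs to the random-cluster model (Grimmett and Janson, 2009).

Section \ref{SEC_PREL} fixes the notation, and Section \ref{SEC_AX} states the axioms and results. Section \ref{SEC_CONC} concludes. The proofs are collected in Section \ref{SEC_PROOF}.

\section{Preliminaries}\label{SEC_PREL}
Fix a player set $N=\{1,\dots,n\}$ with $n\ge3$. Its subsets are \textit{coalitions}. A \textit{voting game} is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$, and $\V_N$ is the set of these games. A coalition $S$ \textit{wins} if $v(S)=1$. The minimal winning coalitions form an \textit{antichain} $M_v$, that is, a family in which no member contains another. The \textit{unanimity game} $u_T$ has $T$ as its only minimal winning coalition. We write $v\vee w$ and $v\wedge w$ for the pointwise maximum and minimum. The \textit{dual} of $v$ is $d_v(S)=1-v(N\setminus S)$.

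Two players are \textit{symmetric} in $v$ if exchanging them leaves $v$ unchanged. A player is \textit{null} if he belongs to no member of $M_v$, and a \textit{veto player} if he belongs to all of them. A \textit{power index} is a map $\phi:\V_N\to\mathbb R^n$. The Shapley-Shubik index is
\[
\Sh_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S\cup\{i\})-v(S)\bigr).
\]

Call an integer $k$ \textit{central} if $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. For central $k$, put
\[
m=\binom nk,\qquad \mu=\binom n{k+1}2^{-(k+1)}+\binom n{k-1}2^{-(n-k+1)}.
\]
Neither number depends on the choice of $k$. The number of antichains in $2^N$ is $|\V_N|+2$. Its asymptotic formula, due to Korshunov (1981) and stated as Theorem 1.1 in Jenssen et al.\ (2024), implies
\begin{equation}\label{EQ_KOR}
\ln|\V_N|=m\ln2+\mu+O(n^{3/2}).
\end{equation}

\section{Axioms and Results}\label{SEC_AX}
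\subsection{Axioms}
The first four axioms apply to every $v\in\V_N$.
\begin{itemize}
\item[] \textbf{Efficiency (E).} The coordinates of $\phi(v)$ sum to $1$.
\item[] \textbf{Equal Treatment (ET).} $\phi_i(v)=\phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
\item[] \textbf{Null Player (NP).} $\phi_i(v)=0$ whenever $i$ is null in $v$.
\item[] \textbf{Self-Duality (SD).} $\phi(d_v)=\phi(v)$.
\end{itemize}
The last axiom depends on a class $\cA\subseteq\V_N$.
\begin{itemize}
\item[] \textbf{Transfer on $\cA$ ($\mathbf T_\cA$).} $\phi(v\vee w)+\phi(v\wedge w)=\phi(v)+\phi(w)$ for all $v,w\in\cA$.
\end{itemize}
The index $\Sh$ satisfies all five. Let $\tau_n$ be the least size of a class $\cA$ for which \textbf{E}, \textbf{ET}, \textbf{NP}, and $\mathbf T_\cA$ imply $\phi=\Sh$. Define $\tau_n^{\rm SD}$ in the same way with \textbf{SD} added. Clearly, $\tau_n^{\rm SD}\le\tau_n$.

Dubey (1975) takes $\cA=\V_N$, and Abe (2026) takes the class of veto-free games. At most $n(|\V_{N\setminus\{n\}}|+1)$ games have a veto player. By \eqref{EQ_KOR}, Abe's class therefore has $(1-o(1))|\V_N|$ members.

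\subsection{The size of a sufficient class}
We start with the lower bound.

\begin{proposition}\label{PROP_LOWER}
$\tau_n^{\rm SD}\ge\sqrt{(|\V_N|-n2^{n-1})/2}$.
\end{proposition}

For the upper bound, say that $\cA$ \textit{splits} $v$ if $v=w\vee w'$ for some $w,w'\in\cA\setminus\{v\}$. Dubey's induction needs only one such representation of each game.

\begin{proposition}\label{PROP_SPLIT}
If $\cA$ splits every voting game that is not a unanimity game, then \textbf{E}, \textbf{ET}, \textbf{NP}, and $\mathbf T_\cA$ imply $\phi=\Sh$.
\end{proposition}

For example, let $\cA_0$ consist of the games in which player $n$ is null or has a veto. To split $v$, divide $M_v$ according to whether a coalition contains $n$. If one part is empty, divide $M_v$ into any two nonempty parts instead. Since $|\cA_0|=2|\V_{N\setminus\{n\}}|+1$, formula \eqref{EQ_KOR} gives
\[
\ln|\cA_0|-\tfrac12\ln|\V_N|\sim
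\begin{cases} m\,2^{-n/2}/4&\text{for even }n,\\ (m\ln 2)/(2n)&\text{for odd }n.\end{cases}
\]
Thus, $\cA_0$ attains the exponent $1/2$, but exceeds the lower bound by a doubly exponential factor. Our main result shows that the lower bound is nearly attained.

\begin{proposition}\label{PROP_MAIN}
There is a class $\cA\subseteq\V_N$ with $|\cA|\le\sqrt{|\V_N|}\,\exp(O(n^{3/2}))$ that splits every voting game that is not a unanimity game.
\end{proposition}

Closing $\cA$ under duality and under permutations of the players multiplies its size by at most $2\,n!$. Hence, these two symmetries can be required within the same bound. The three propositions and \eqref{EQ_KOR} yield the following.

\begin{corollary}\label{COR_MAIN}
Both $\ln\tau_n$ and $\ln\tau_n^{\rm SD}$ equal
\[
\tfrac12\ln|\V_N|+O(n^{3/2})=\tfrac12(m\ln2+\mu)+O(n^{3/2}).
\]
In particular, $\tau_n/\tau_n^{\rm SD}\le\exp(O(n^{3/2}))$.
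\end{corollary}

We briefly describe the idea behind Proposition \ref{PROP_MAIN}. We look for two independent random games whose join is nearly uniform on $\V_N$, and we sample $\cA$ from them. In a typical game, the coalitions of one central size $k$ win almost independently, each with probability $1/2$. The difficulty lies in the exceptions. If all $k$-subsets of a $(k+1)$-player coalition $T$ lose, then $T$ may either win or lose, so this pattern must get double weight. Neither random game knows whether the pattern occurs in the join.

A parity condition supplies the missing weight. Let $x$ and $y$ contain each $k$-subset of $T$ independently, with probabilities $1/4$ and $1/3$. Then $x\cup y$ is uniform. If we condition on $|x|$ being even, the empty union becomes exactly twice as likely as any other union, while $x$ and $y$ remain independent. The proof imposes many such conditions at once and controls their overlaps.

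\section{Conclusion}\label{SEC_CONC}
In the characterizations of Dubey (1975) and Abe (2026), the class on which transfer is imposed can be replaced by one of roughly the square root of its size, and by nothing much smaller. Measured in this way, the contribution of self-duality is at most a factor $\exp(O(n^{3/2}))$. We do not know whether $\tau_n=O(\sqrt{|\V_N|})$, or whether an explicit class attains the bound of Proposition \ref{PROP_MAIN}.

\section{Proofs}\label{SEC_PROOF}

\noindent\textbf{Proposition \ref{PROP_LOWER}.}
$\tau_n^{\rm SD}\ge\sqrt{(|\V_N|-n2^{n-1})/2}$.
\begin{proof}
If all non-null players of a game are symmetric, then the game has the form ``at least $q$ members of $T$.'' There are $\sum_T|T|=n2^{n-1}$ such games. The identities in $\mathbf T_\cA$ involve at most $|\cA|+2\binom{|\cA|}2=|\cA|^2$ games.

Suppose that $2|\cA|^2<|\V_N|-n2^{n-1}$. Then some game $v$ has two distinct symmetry classes $I,J$ of non-null players, and neither $v$ nor $d_v$ occurs in any identity. The games $v$ and $d_v$ have the same symmetry classes and null players. Define $\phi$ by adding $\mathbf 1_I/|I|-\mathbf 1_J/|J|$ to $\Sh$ on $\{v,d_v\}$, and let $\phi=\Sh$ elsewhere. Then $\phi\ne\Sh$ satisfies all five axioms.
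\end{proof}

\head{Proposition \ref{PROP_SPLIT}.}
If $\cA$ splits every voting game that is not a unanimity game, then \textbf{E}, \textbf{ET}, \textbf{NP}, and $\mathbf T_\cA$ imply $\phi=\Sh$.
\begin{proof}
The first three axioms determine $\phi$ on unanimity games. Any other $v$ equals $w\vee w'$ with $w,w'\in\cA\setminus\{v\}$, so $\phi(v)=\phi(w)+\phi(w')-\phi(w\wedge w')$. The three games on the right have fewer winning coalitions than $v$. By induction, $\phi=\Sh$.
\end{proof}

The rest of this section proves Proposition \ref{PROP_MAIN}. We may assume throughout that $n$ is sufficiently large. Lemmas A1 and A2 concern sampling, Lemmas B1--B3 count antichains, and Lemmas C1--C3 treat three types of games.

\subsection*{Sampling}
A \textit{design} consists of two finite sets $\mathcal X,\mathcal Y$ with nonnegative weights $\nu,\eta$. Each point carries a \textit{label}, which is a family of coalitions. The \textit{cost} of the design is $\nu(\mathcal X)+\eta(\mathcal Y)$.

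A pair $(X,Y)\in\mathcal X\times\mathcal Y$ is \textit{good for $v$} if every coalition in the two labels wins in $v$, the labels together contain $M_v$, and neither label alone contains $M_v$. In this case, the two games $\bigvee_{S\in F}u_S$ given by the labels $F$ differ from $v$ and have join $v$.

The design \textit{serves} $v$ if there is a set $\cE$ of good pairs such that $(\nu\times\eta)(\cE)\ge1$ and all \textit{sections} $\cE_X=\{Y:(X,Y)\in\cE\}$ and $\cE^Y=\{X:(X,Y)\in\cE\}$ have weight at most $1$.

\head{Lemma A1.}
For a design of cost $c$, some class of at most $2^{n+3}c$ games splits every game that the design serves.
\begin{proof}
Independently for each point, draw a Poisson number of copies with mean equal to its weight. Let $v$ be served by means of $\cE$, and let $Z$ count the drawn pairs in $\cE$ with multiplicity. Then $\mathbb EZ=\alpha:=(\nu\times\eta)(\cE)\ge1$, and
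\[
\mathbb EZ^2=\alpha^2+\alpha+\sum_X\nu(X)\eta(\cE_X)^2+\sum_Y\eta(Y)\nu(\cE^Y)^2\le\alpha^2+3\alpha .
\]
Hence, $\Pr(Z>0)\ge\alpha^2/\mathbb EZ^2\ge1/4$.

Repeat the experiment $2^{n+2}$ times. The probability that some served game gets no good pair is at most $2^{2^n}(3/4)^{2^{n+2}}<1/2$. By Markov's inequality, at most $2^{n+3}c$ points are drawn with probability at least $1/2$. Take an outcome that succeeds in both respects, and keep the voting games given by its labels.
\end{proof}

\head{Lemma A2.}
Let $z\subseteq K$ be finite sets with $0.89m\le|K|\le m$ and $|z|\ge|K|-0.601m$. Let $x,y\subseteq K$ contain each element independently, with probabilities $1/4$ and $1/3$, respectively. Call $(x,y)$ \textit{balanced} if
\[
x\cup y=z,\qquad |z\setminus x|\ge0.4|z|,\qquad |z\setminus y|\ge0.32|z|.
\]
\begin{itemize}
\item[(i)] $\Pr(x\cup y=z)=2^{-|K|}$. Given this event, $x$ is a uniform subset of $z$, and $(x,y)$ is balanced with probability $1-e^{-\Omega(m)}$.
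\item[(ii)] For fixed $x$, $\Pr_y(\text{balanced})\le2^{-0.504m}$. For fixed $y$, $2^{|K|-m}\Pr_x(\text{balanced})\le2^{-0.504m}$.
\end{itemize}
\begin{proof}
(i) Each element lies in $x\cup y$ with probability $1/2$. Given that it does, it is missing from $x$ with probability $1/2$ and from $y$ with probability $1/3$. Since $|z|\ge0.28m$, Hoeffding's inequality gives the last claim.

(ii) Put $\kappa=|K|$ and $s=|z|$. The first quantity is at most $(2/3)^{\kappa-s}(1/3)^{0.4s}\le(2/3)^\kappa\le2^{-0.52m}$. The second is at most $2^{\kappa-m}(3/4)^{\kappa-s}(1/4)^{0.32s}$. The negative of the binary logarithm of this bound is at least
\[
m-\kappa+0.415(\kappa-s)+0.64s=m-0.585\kappa+0.225s\ge0.864m-0.36\kappa\ge0.504m.\qedhere
\]
\end{proof}

\subsection*{Counting antichains}
Two coalitions are \textit{neighbors} if they differ in exactly one player, and distances refer to this graph. A ball of fixed radius $r\ge2$ has at most $n^r$ elements. A family is \textit{$r$-linked} if it is connected when members at distance at most $r$ are joined. Let $L_j$ be the set of $j$-player coalitions. For a coalition or a family of coalitions, let $\Gamma(\cdot)$ be the set of lower neighbors. We use three standard facts.
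\begin{itemize}
\item[(F1)] If $j\ge(n-1)/2$ and $A\subseteq L_{j+1}$, then $|\Gamma(A)|\ge|A|$ by double counting. If also $j\ge n/2$ or $|A|\le m/2$, then $|\Gamma(A)|\ge(1+1/n)|A|$. This is Proposition 2.4 of Jenssen et al.\ (2024), applied to complements.
\item[(F2)] Any $s$ coalitions span at most $\frac s2\log_2s$ edges (Hart, 1976).
\item[(F3)] A vertex in a graph of maximum degree $\Delta$ lies in at most $(e\Delta)^{s-1}$ connected sets of size $s$ (cf.\ Jenssen et al., 2024, Lemma 2.1). Hence, a coalition lies in at most $(en^r)^{s-1}$ families of size $s$ that are $r$-linked.
\end{itemize}

Fix $j\ge(n-1)/2$. Let $P$ be an antichain \textit{above $j$}, meaning that all its members have more than $j$ players. Let $A(P)\subseteq L_{j+1}$ and $G(P)\subseteq L_j$ consist of the subsets of members of $P$ of these two sizes. Put
\[
\bar A(P)=\{T\in L_{j+1}:\Gamma(T)\subseteq G(P)\}.
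\]
Let $B(P)$ be $G(P)$ together with all its upper neighbors. Write $a(P),g(P),b(P)$ for the sizes of $A(P),G(P),B(P)$. Repeatedly replacing the largest members of $P$ by their lower neighbors shows, by (F1), that $|P|\le g(P)$.

Call $P$ \textit{admissible} if $j\ge n/2$ or $|\bar A(P)|\le m/2$. This holds, in particular, if $g(P)\le m/2$. Call a nonempty $P$ a \textit{cluster} if $A(P)\cup G(P)$ is connected. In that case, $A(P)$ and $G(P)$ are $2$-linked. In general, the components of $A(P)\cup G(P)$ partition $P$ into clusters $Q$ with disjoint sets $G(Q)$. These clusters are admissible if $P$ is.

From now on, $\lambda\in\{1/3,1/2,1\}$, and
\[
\pi_\lambda(Q)=\lambda^{|Q|}(1+\lambda)^{-g(Q)}\exp\bigl(b(Q)\,n^{-4/3}\bigr).
\]

\head{Lemma B1.}
For every $j\ge(n-1)/2$ and $S_0\in L_j$, the sum of $\pi_\lambda(Q)$ over admissible clusters $Q$ above $j$ with $S_0\in G(Q)$ is at most $n^{-20}$. The clusters with $a(Q)\ge n^9$ contribute at most $4^{-n}$.
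\begin{proof}
We first note that the statement for a level $j$ implies, for every $W\subseteq L_j$,
\begin{equation}\label{EQ_PROD}
\sum_{\substack{P\text{ admissible}\\ G(P)\subseteq W}}\ \prod_{Q\text{ cluster of }P}\pi_\lambda(Q)\le\exp(|W|n^{-20}).
\end{equation}

We use downward induction on $j$. For $j=n$, there are no clusters. Let $j<n$ and $W\subseteq L_{j+1}$. An antichain $P$ above $j$ with $A(P)\subseteq W$ consists of an antichain $P'$ above $j+1$ and a subset of the members of $W$ not contained in any member of $P'$. Every such $P'$ is admissible. Thus, \eqref{EQ_PROD} for level $j+1$ gives
\begin{equation}\label{EQ_MULT}
\sum_{P:\,A(P)\subseteq W}\lambda^{|P|}\le(1+\lambda)^{|W|}\exp(|W|n^{-20})\le3^{|W|}.
\end{equation}
Put $\delta=j+1>n/2$. A member of $L_{j+1}$ has $\delta$ lower neighbors, and a member of $L_j$ has at most $\delta$ upper neighbors. We omit $Q$ from the notation.

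\textit{Step 1: clusters with $a<n^9$.} There are $\delta a$ edges between $A$ and $G$, and $a+g\le n^{11}$. By (F2), $g\ge a\sqrt n$. Since $b\le(n+1)g$ and $\ln(1+\lambda)>0.28$, we have $\pi_\lambda(Q)\le\lambda^{|Q|}e^{-g/4}$. By (F3), there are at most $n^{3a}$ choices of $A$. By \eqref{EQ_MULT}, these clusters contribute at most $\sum_{a\ge1}(3n^3e^{-\sqrt n/4})^a=o(n^{-20})$.

\textit{Step 2: approximating a cluster with $a\ge n^9$.} This step follows Sapozhenko's method. Put $t=g-|\bar A|$. By (F1), $t\ge|\bar A|/n\ge n^8$, so $g\le(n+1)t$. At most $\delta g-\delta|\bar A|=\delta t$ edges join $G$ to $L_{j+1}\setminus\bar A$. Hence, $b\le4nt$. Let $G_1$ consist of the members of $G$ with at least $\delta/2$ neighbors in $\bar A$. From $\delta|\bar A|\le\delta g-\frac\delta2|G\setminus G_1|$, we get $|G\setminus G_1|\le2t$.

Let $F_0$ contain each member of $G$ independently with probability $n^{-3/2}$. Let $I$ be the set of upper neighbors of $F_0$ outside $\bar A$. Apply $\Gamma$ to the remaining upper neighbors of $F_0$ to obtain $F_1\subseteq G$, and put $F_2=G_1\setminus F_1$. Each member of $G_1$ shares a neighbor in $\bar A$ with at least $\delta(\delta-1)/2\ge n^2/10$ members of $G$. Therefore,
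\[
\mathbb E\bigl(|F_0|+|I|+|F_2|\bigr)\le(g+\delta t)n^{-3/2}+ge^{-\sqrt n/10}\le4t/\sqrt n .
\]
Fix an outcome that meets this bound.

Start with $F=F_1\cup F_2\supseteq G_1$. While some $T\in\bar A$ has more than $\sqrt n$ lower neighbors outside $F$, add $\Gamma(T)$ to $F$ and record $T$ in a list $J$. Then $|J|\le2t/\sqrt n$. The final set $F\subseteq G$ is determined by $(F_0,I,F_2,J)$, and so is
\[
W_1=\{T\in L_{j+1}:|\Gamma(T)\setminus F|\le\sqrt n\}\supseteq\bar A .
\]
Each member of $W_1\setminus\bar A$ sends at least $\delta/2$ edges to $G$, so $|W_1\setminus\bar A|\le2t$. Counting the lower edges of $W_1$ gives $\delta|W_1|\le\delta|F|+\frac\delta2|G\setminus F|+2t\sqrt n$. Hence,
\[
|W_1|\le g-\tfrac12|G\setminus F|+4t/\sqrt n .
\]

We assign to $Q$ a \textit{certificate}, a set $W$, and a number $\theta$ as follows.
\begin{itemize}
\item Case (i): $|G\setminus F|\ge tn^{-1/4}$. The certificate is $(F_0,I,F_2,J)$. Put $W=W_1$ and $\theta=tn^{-1/4}/3$.
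\item Case (ii): $|G\setminus F|<tn^{-1/4}$. The certificate is $(F_0,I,F_2,J,G\setminus F)$, which determines $G$. Put $W=\bar A$ and $\theta=t$.
\end{itemize}
In both cases, the certificate lists at most $18n^{-1/4}\theta$ coalitions and determines $W$. Moreover, $A\subseteq W$ and $|W|\le g-\theta$.

\textit{Step 3: summation.} Every listed coalition is within distance $1$ of $G$. Every member of $G$ is within distance $2$ of $F$, and hence within distance $4$ of a listed coalition. As $G$ is $2$-linked, the listed coalitions together with $S_0$ are $10$-linked.

Fix $g$, $t$, and the case. By (F3), there are $\exp(O(\theta n^{-1/4}\ln n))$ certificates. By \eqref{EQ_MULT}, the clusters with a given certificate contribute at most
\[
(1+\lambda)^{-\theta}\exp\bigl(gn^{-20}+4tn^{-1/3}\bigr)=(1+\lambda)^{-\theta}e^{o(\theta)}.
\]
The total over all certificates is at most $e^{-\theta/4}\le e^{-n^7}$. There are at most $2\cdot4^n$ choices of $g$, $t$, and the case, so the clusters with $a\ge n^9$ contribute at most $4^{-n}$. All estimates are uniform in $j$, which completes the induction.
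\end{proof}

Now let $M$ be any antichain and let $k$ be central. Let $M^+$ and $M^-$ consist of its members with more than $k$ and fewer than $k$ players. Let $G^\pm$ be the set of members of $L_k$ comparable with a member of $M^\pm$. The sets $G^+$ and $G^-$ are disjoint. Given $M^+$ and $M^-$, the part $M\cap L_k$ can be any subset of $L_k\setminus(G^+\cup G^-)$. Say that $k$ \textit{fits} $M$ if $M^+$ is admissible above $k$ and the family of complements of members of $M^-$ is admissible above $n-k$.

\head{Lemma B2.}
Every antichain is fitted by some central $k$. For each central $k$,
\begin{equation}\label{EQ_ALL}
\sum_{M:\ k\text{ fits }M}\lambda^{|M|}\exp\bigl(|G^+\cup G^-|\,n^{-2}\bigr)\le(1+\lambda)^m\exp(2mn^{-20}).
\end{equation}
In particular, the sum of $\lambda^{|M|}$ over all antichains is at most $(1+\lambda)^{m+o(m)}$.
\begin{proof}
For even $n$, admissibility is automatic. Let $n=2k+1$. Then $k$ fits $M$ if $|\bar A(M^+)|\le m/2$. Let $G'$ be the set of members of $L_{k+1}$ that properly contain a member of $M$. Then $k+1$ fits $M$ if $|G'|\le m/2$.

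A coalition in both $\bar A(M^+)$ and $G'$ would have a $k$-subset that contains one member of $M$ and is properly contained in another. Hence, these two subsets of $L_{k+1}$ are disjoint, and one of them has size at most $m/2$.

For \eqref{EQ_ALL}, sum first over $M\cap L_k$, which gives the factor $(1+\lambda)^{m-|G^+|-|G^-|}$. Then apply \eqref{EQ_PROD} to $M^+$ and to the complements of $M^-$, using $b\ge g$.
\end{proof}

For each central $k$, fix a \textit{reserved set} $R_k\subseteq L_k$ with $|R_k|\le m/10$ such that every member of $L_{k-1}\cup L_{k+1}$ has at least $n/50$ neighbors in $R_k$. To obtain it, color $L_k$ uniformly at random with ten colors. A given member of $L_{k\pm1}$ sees some color fewer than $n/50$ times with probability $e^{-\Omega(n)}$, and this event depends on at most $n^2$ others. By the Lov\'asz local lemma, some coloring avoids all these events. Let $R_k$ be its smallest color class.

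For $\cT\subseteq L_{k+1}$, let $\odd(\cT)$ be the set of members of $L_k$ with an odd number of neighbors in $\cT$. A cluster $Q$ above $k$ with $a(Q)\le200$ lies in $L_{k+1}$, since $n$ is large. Define
\[
h(Q)=\begin{cases}|\odd(Q)|&\text{if }a(Q)\le200,\\ |G(Q)\cap R_k|&\text{if }200<a(Q)<n^9,\\ g(Q)&\text{if }a(Q)\ge n^9.\end{cases}
\]
In every case, $h(Q)\le g(Q)$.

\head{Lemma B3.}
For central $k$, the sum of $2^{-h(Q)}$ over admissible clusters above $k$ is at most $\binom n{k+1}2^{-(k+1)}+O(n^{3/2})$.
\begin{proof}
The clusters with $a=1$ give the first term. Two members of $L_{k+1}$ share at most one lower neighbor. For $2\le a\le200$, this gives $h\ge a(k+1)-a^2$. There are at most $m(en^2)^{a-1}$ such clusters for each $a$. Together they contribute $O(mn^22^{-n})=O(n^{3/2})$.

Let $200<a<n^9$. Any $200$ members of $A$ have at least $4n-200^2\ge3n$ neighbors in $R_k$. Applying (F2) to $A\cup(G\cap R_k)$ also gives $h\ge a\sqrt n$. Hence, $h\ge2n+a\sqrt n/3$. By (F3) and \eqref{EQ_MULT}, there are at most $2^n(3en^2)^a$ such clusters for each $a$, so together they contribute $o(1)$.

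By Lemma B1, the remaining clusters contribute at most $m4^{-n}$.
\end{proof}

\subsection*{Three types of games}

\noindent\textbf{Lemma C1.}
Some class of at most $2^{m/2}$ games splits every $v$ with $2\le|M_v|\le0.4m$.
\begin{proof}
Divide the coalitions into $256$ blocks according to their intersection with $\{1,\dots,8\}$. Each block is a Boolean lattice on $n-8$ players. By Lemma B2, the sum of $\lambda^{|M|}$ over the antichains in one block is at most $(1+\lambda)^{m/256+o(m)}$.

Let $\mathcal F$ consist of the antichains that lie in $127$ blocks, together with those that lie in $129$ blocks and have at most $\frac{129}{256}\cdot0.4m$ members. Using $\lambda=1$ for the first kind and $\lambda=1/2$ for the second, we obtain
\[
|\mathcal F|\le2^{\frac{127}{256}m+o(m)}+2^{\frac{129}{256}(\log_2(3/2)+0.4)m+o(m)}\le2^{m/2}.
\]
By taking the $129$ blocks that contain the fewest members of $M_v$, we partition $M_v$ into two members of $\mathcal F$. Since $\mathcal F$ is closed under taking subfamilies, both parts can be chosen nonempty. The voting games $w$ with $M_w\in\mathcal F$ form the required class.
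\end{proof}

A \textit{$k$-hole} of an antichain $M$ is a member of $L_{k-1}\cup L_{k+1}$ with no neighbor in $M\cap R_k$. Call $M$ \textit{regular} if, for some central $k$, the number of its $k$-holes is at most $mn^{-10}$. Otherwise, call it \textit{irregular}. Every subfamily of an irregular antichain is irregular.

\head{Lemma C2.}
Some design of cost $O(2^{m/2})$ serves every $v$ for which $M_v$ is irregular and $|M_v|>0.4m$.
\begin{proof}
We first show that
\begin{equation}\label{EQ_IRR}
\sum_{M\text{ irregular}}\lambda^{|M|}\le(1+\lambda)^m .
\end{equation}
Consider the irregular antichains fitted by a given $k$, and write $G=G^+\cup G^-$. By \eqref{EQ_ALL}, those with $|G|\ge mn^{-12}$ contribute at most $(1+\lambda)^m\exp(2mn^{-20}-mn^{-14})$.

If $|G|<mn^{-12}$, then at least $mn^{-10}/2$ of the $k$-holes have no neighbor in $G$. Among them, we can greedily choose $q=\lceil mn^{-13}\rceil$ with pairwise disjoint neighborhoods in $L_k$. Given $M^+$ and $M^-$, the weights $\lambda^{|M|}$ make the members of $L_k\setminus G$ belong to $M$ independently, with probability $\lambda/(1+\lambda)\ge1/4$. Hence, such $q$ holes exist with probability at most $\binom{2m}q(3/4)^{qn/50}\le e^{-q}$. By \eqref{EQ_ALL}, these antichains contribute at most $(1+\lambda)^m\exp(2mn^{-20}-q)$. Both contributions are $o((1+\lambda)^m)$, which proves \eqref{EQ_IRR}.

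Let $\mathcal X$ and $\mathcal Y$ both be the set of irregular antichains, each labeled by itself. Put
\[
\nu(X)=2^{(m+1)/2}(\tfrac14)^{|X|}(\tfrac34)^{m-|X|},\qquad
\eta(Y)=2^{(m+1)/2}(\tfrac13)^{|Y|}(\tfrac23)^{m-|Y|}.
\]
By \eqref{EQ_IRR} with $\lambda=1/3$ and $\lambda=1/2$, the cost is at most $2^{(m+3)/2}$.

Given $v$, Sperner's theorem gives $|M_v|\le m$. Apply Lemma A2 with $z=M_v$ and any $m$-element set $K\supseteq z$. The balanced pairs belong to $\mathcal X\times\mathcal Y$ and are good for $v$. Their total weight is $2-o(1)$, and their sections have weight at most $2^{(m+1)/2-0.504m}\le1$.
\end{proof}

\head{Lemma C3.}
Some design of cost at most $2^{m/2}\exp(\mu/2+O(n^{3/2}))$ serves every $v$ for which $M_v$ is regular and $|M_v|>0.4m$.
\begin{proof}
\textit{Step 1: grouping the games.} Write $M=M_v$. Choose a central $k$ for which the number of $k$-holes is at most $mn^{-10}$. A member of $L_{k+1}$ contained in a member of $M^+$ is a $k$-hole, and so is a member of $L_{k-1}$ containing a member of $M^-$. Hence, $|M^\pm|\le|G^\pm|\le mn^{-9}$. Define the set of \textit{candidates} by
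\[
C=\{T\in L_{k+1}:\ \Gamma(T)\text{ is disjoint from }G^-\cup(M\cap R_k)\}.
\]
Then $A(M^+)\subseteq C$ and $|C|\le mn^{-10}$. Call a $2$-linked component of $C$ \textit{large} if it has at least $n^9$ members. Let $C_0$ be the union of the other components.

Choose a maximal set $\omega\subseteq C\setminus C_0$ whose members have pairwise distances greater than $8$. Put
\[
\hat R=R_k\cup\{S\in L_k:S\text{ is within distance $9$ of }\omega\}.
\]
By maximality, $\Gamma(C\setminus C_0)\subseteq\hat R$. Also, $|\hat R|\le m/10+m/n$.

The members of $\omega$ within distance $8$ of a given large component are $18$-linked, and there are at least $n^9/n^8=n$ of them. Thus, every $18$-linked component of $\omega$ has at least $n$ members. To specify such an $\omega$ of size $s$, choose the component sizes, one coalition in each component, and then the components. By (F3), the number of possible sets $\omega$ of size $s$ is at most
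\begin{equation}\label{EQ_NET}
2^s\,(2^n)^{s/n}\,(en^{18})^s\le n^{19s}.
\end{equation}
We group the games by $(k,\omega)$ and build one design for each group. Fix a nonempty group. This also fixes $\hat R$.

\textit{Step 2: the design.} The \textit{frame} of a game in the group is $(M^-,\,M\cap\hat R,\,H)$, where $H=M^+\setminus C_0$. Its first two entries determine $G^-$, $C$, and $C_0$. The frame therefore determines
\begin{align*}
K&=L_k\setminus(\hat R\cup G^-),\\
D&=\{T\in C_0:\ \Gamma(T)\cap M\cap\hat R=\emptyset,\text{ and $T$ lies in no member of }H\}.
\end{align*}
A point of $\mathcal X$ consists of a frame that occurs in the group, a set $D'\subseteq D$, and a set $x\subseteq K$ satisfying the parity conditions
\begin{equation}\label{EQ_PAR}
|x\cap\Gamma(T)|\text{ is even for every }T\in D.
\end{equation}
Its label is $M^-\cup(M\cap\hat R)\cup H\cup D'\cup x$. Its preliminary weight is
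\[
\nu_0=2^{|K|-m}(\tfrac14)^{|x|}(\tfrac34)^{|K|-|x|}.
\]
A point of $\mathcal Y$ is a set $y\subseteq L_k\setminus\hat R$, labeled by itself. Let $\eta_0$ be the law under which each member of $L_k\setminus\hat R$ lies in $y$ independently with probability $1/3$.

\textit{Step 3: good pairs.} Let $v$ be in the group. Put $z=M\cap K$ and $D_0=\{T\in D:\Gamma(T)\cap z=\emptyset\}$. Since $M$ is an antichain, $M\cap C_0\subseteq D_0$. By Step 1, $|K|\ge0.89m$ and $|z|\ge0.4m-(m-|K|)-2mn^{-9}$, so Lemma A2 applies.

Let $\cE$ consist of the pairs in which the frame is that of $v$, the pair $(x,y\cap K)$ is balanced, and $D'\cap D_0=M\cap C_0$. The two labels together contain $M$. Their other members lie in $G^-$ or in $D\setminus D_0$, and hence win in $v$. Each label misses part of $z$. Thus, all pairs in $\cE$ are good for $v$.

There are $2^{|D\setminus D_0|}$ choices of $D'$. Draw $x$ and $y\cap K$ as in Lemma A2, and condition on their union being $z$. Then $x$ is a uniform subset of $z$. The conditions \eqref{EQ_PAR} are homogeneous linear equations over $\mathbb F_2$, and those with $T\in D_0$ hold automatically. Hence, they all hold with probability at least $2^{-|D\setminus D_0|}$. Since $|D|=o(m)$, Lemma A2(i) gives
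\begin{equation}\label{EQ_GOOD}
(\nu_0\times\eta_0)(\cE)\ge2^{|D\setminus D_0|}\,2^{|K|-m}\,2^{-|K|}\bigl(2^{-|D\setminus D_0|}-e^{-\Omega(m)}\bigr)\ge2^{-m-1}.
\end{equation}
By Lemma A2(ii), every section of $\cE$ has preliminary weight at most $2^{|D|-0.504m}\le2^{-0.503m}$.

\textit{Step 4: the total weight.} We claim that, for an absolute constant $c$,
\begin{equation}\label{EQ_MASS}
\nu_0(\mathcal X)\le\beta_\omega:=\exp\bigl(\mu+cn^{3/2}-|\omega|\sqrt n/2\bigr).
\end{equation}
The indicator of \eqref{EQ_PAR}, multiplied by the number $2^{|D|}$ of choices of $D'$, equals $\prod_{T\in D}(1+(-1)^{|x\cap\Gamma(T)|})$. Expand this product. Each coordinate sign has mean $3/4-1/4=1/2$, and $\Gamma(D)$ is disjoint from $G^-$. Therefore,
\begin{equation}\label{EQ_EXP}
\nu_0(\mathcal X)=\sum_{\text{frames}}\ \sum_{\cT\subseteq D}2^{-|\hat R\setminus G^-|-|G^-|}\ 2^{-|\odd(\cT)\setminus\hat R|}.
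\end{equation}
For a term of this sum, put $P=H\cup\cT$. By the definition of $D$, this is an antichain above $k$. It satisfies $A(P)\subseteq C$, so it is admissible. The triple $(M^-,P,M\cap\hat R)$ determines the term, because it determines $C_0$ and $\cT=P\cap C_0$.

Say that a cluster $Q$ \textit{touches} $\omega$ if $G(Q)$ meets $\Gamma(\omega)$. Put $h'(Q)=g(Q)$ if $Q$ touches $\omega$, and $h'(Q)=h(Q)$ otherwise. Then
\begin{equation}\label{EQ_CHARGE}
|G(P)\cap\hat R|+|\odd(\cT)\setminus\hat R|\ge\sum_{Q\text{ cluster of }P}h'(Q).
\end{equation}
To see this, count the left side within each of the disjoint sets $G(Q)$. The set $A(Q)$ lies in a single component of $C$. There are three cases.
\begin{itemize}
\item The component is large. This is always so if $Q$ touches $\omega$ or $a(Q)\ge n^9$. Then $G(Q)\subseteq\hat R$, and the count is $g(Q)$.
\item The component is not large, and $a(Q)>200$. The count is at least $|G(Q)\cap R_k|$.
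\item The component is not large, and $a(Q)\le200$. Then $Q\subseteq P\cap C_0=\cT$ and $\odd(\cT)\cap G(Q)=\odd(Q)$. The count is at least $|\odd(Q)|$.
\end{itemize}

Fix a pair $(M^-,P)$ that occurs. Let $f$ be the number of $T\in\omega$ with $\Gamma(T)\cap G(P)=\emptyset$. The set $M\cap\hat R$ avoids $G^-$, $G(P)$, and the sets $\Gamma(T)\cap R_k$ for these $f$ coalitions. All these sets are pairwise disjoint. Hence, there are at most
\[
2^{|\hat R\setminus G^-|-|G(P)\cap\hat R|-fn/50}
\]
choices of $M\cap\hat R$. By \eqref{EQ_CHARGE}, the terms of \eqref{EQ_EXP} with this pair $(M^-,P)$ sum to at most
\begin{equation}\label{EQ_TERM}
2^{-|G^-|}\,2^{-fn/50}\prod_{Q\text{ cluster of }P}2^{-h'(Q)}.
\end{equation}

Each of the other $|\omega|-f$ members $T$ of $\omega$ is within distance $2$ of some $T'\in A(Q)$, where $Q$ is a cluster of $P$ touching $\omega$. The $(k+1)(n-k-1)\ge n^2/5$ members of $L_{k+1}$ at distance $2$ from $T'$ lie in $B(Q)$ and within distance $4$ of $T$. The balls of radius $4$ around the members of $\omega$ are disjoint. Hence, $|\omega|-f\le5n^{-2}\sum b(Q)$, where the sum is over the clusters of $P$ that touch $\omega$. With the same range of summation,
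\[
2^{-fn/50}\le e^{-f\sqrt n}\le e^{-|\omega|\sqrt n}\exp\Bigl(n^{-4/3}\sum b(Q)\Bigr).
\]
Insert this into \eqref{EQ_TERM}. Each touching cluster now has the factor $\pi_1(Q)$, and each other cluster has the factor $2^{-h(Q)}$. Summing over $P$ and $M^-$ gives
\[
\nu_0(\mathcal X)\le e^{-|\omega|\sqrt n}\Bigl(\sum_{M^-}2^{-|G^-|}\Bigr)\exp\Bigl(\sum_Q2^{-h(Q)}+\sum_{Q\text{ touching }\omega}\pi_1(Q)\Bigr),
\]
where $Q$ ranges over the admissible clusters above $k$.

By Lemma B1, the last sum is at most $|\omega|n^{-19}$. Lemma B3 bounds $\sum_Q2^{-h(Q)}$. Finally, the complements of the members of $M^-$ form an admissible antichain above $n-k$. Decomposing it into clusters, and applying Lemma B3 to $n-k$ with $g\ge h$, gives
\[
\sum_{M^-}2^{-|G^-|}\le\exp\Bigl(\tbinom n{k-1}2^{-(n-k+1)}+O(n^{3/2})\Bigr).
\]
These three bounds prove \eqref{EQ_MASS}.

\textit{Step 5: scaling.} Put
\[
\nu=2\,(2^m/\beta_\omega)^{1/2}\,\nu_0,\qquad \eta=(2^m\beta_\omega)^{1/2}\,\eta_0 .
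\]
The two factors have product $2^{m+1}$. Each is $2^{m/2+o(m)}$, because $\mu=o(m)$ and $|\omega|\le mn^{-10}$. By \eqref{EQ_GOOD} and the bound on sections in Step 3, the design serves every game in the group. By \eqref{EQ_MASS}, its cost is at most $3(2^m\beta_\omega)^{1/2}$.

Take the disjoint union of these designs over all groups $(k,\omega)$. By \eqref{EQ_NET}, its cost is at most
\[
6\cdot2^{m/2}e^{(\mu+cn^{3/2})/2}\sum_{s\ge0}\bigl(n^{19}e^{-\sqrt n/4}\bigr)^s=2^{m/2}\exp\bigl(\mu/2+O(n^{3/2})\bigr).\qedhere
\]
\end{proof}

\head{Proposition \ref{PROP_MAIN}.}
There is a class $\cA\subseteq\V_N$ with $|\cA|\le\sqrt{|\V_N|}\,\exp(O(n^{3/2}))$ that splits every voting game that is not a unanimity game.
\begin{proof}
Every $v$ with $|M_v|\ge2$ is covered by Lemma C1, C2, or C3. Apply Lemma A1 to the designs of Lemmas C2 and C3, and add the class of Lemma C1. The union of the three classes splits every such $v$. It has at most $2^{m/2}\exp(\mu/2+O(n^{3/2}))$ members. By \eqref{EQ_KOR}, this is the required bound.
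\end{proof}

\begin{thebibliography}{99}
\bibitem{Abe} Abe, T. (2026). Self-duality and transfer in voting games. arXiv:2606.01018.
\bibitem{Dub} Dubey, P. (1975). On the uniqueness of the Shapley value. \textit{International Journal of Game Theory}, 4, 131--139.
\bibitem{EH} Einy, E. and Haimanko, O. (2011). Characterization of the Shapley-Shubik power index without the efficiency axiom. \textit{Games and Economic Behavior}, 73, 615--621.
\bibitem{EM} El Gamal, A. and van der Meulen, E. C. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. \textit{IEEE Transactions on Information Theory}, 27, 120--122.
\bibitem{ES} Ellis, D. and Sudakov, B. (2011). Generating all subsets of a finite set with disjoint unions. arXiv:1010.4877.
\bibitem{Gal} Galvin, D. (2019). Independent sets in the discrete hypercube. arXiv:1901.01991.
\bibitem{GJ} Grimmett, G. and Janson, S. (2009). Random even graphs. \textit{Electronic Journal of Combinatorics}, 16, R46.
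\bibitem{Hart} Hart, S. (1976). A note on the edges of the $n$-cube. \textit{Discrete Mathematics}, 14, 157--163.
\bibitem{JMP} Jenssen, M., Malekshahian, A., and Park, J. (2024). On Dedekind's problem, a sparse version of Sperner's theorem, and antichains of a given size in the Boolean lattice. arXiv:2411.03400.
\bibitem{Kor} Korshunov, A. D. (1981). The number of monotone Boolean functions (in Russian). \textit{Problemy Kibernetiki}, 38, 5--108.
\bibitem{Sap} Sapozhenko, A. A. (1989). On the number of antichains in multilevelled ranked posets (in Russian). \textit{Diskretnaya Matematika}, 1(2), 110--128.
\bibitem{SS} Shapley, L. S. and Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review}, 48, 787--792.
\end{thebibliography}

\end{document}
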